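# A SHORT PROOF OF EFFICIENCY FOR THE SPLINE ESTIMATOR IN THE PARTLY LINEAR ADDITIVE COX MODEL

Claude

*Autonomous unpublished manuscript*

Huang (1999) showed that the spline maximum partial likelihood estimator of the linear coefficient in the partly linear additive Cox model is asymptotically normal and efficient. The theorem assumes bounded covariates, finite follow-up with conditionally independent censoring, nonsingular information, a nondegenerate density of smoothness $q$, and additive components of smoothness $p>1/2$. The splines have order at least $p$ and about $n^v$ knots, where $1/(4p)<v<1/2$ and $v(p+q)>1/2$. We give a short proof for this whole range. For regular knots, which the original proof also requires, it rests on one variance calculation and one deterministic inequality and uses no empirical process theory. For such knots it also shows that the observed information estimates the variance consistently. An appendix removes the regularity of the knots by a counting argument.

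*AMS subject classifications.* Primary 62G20; secondary 62G08, 62N02.

*Key words and phrases.* Bregman divergence, concavity, counting process martingale, partial likelihood, semiparametric efficiency, splines.

## 1. Introduction

In the partly linear additive Cox model, a subject with covariate $z=(x,w)\in R^d\times R^J$ has hazard

$$\lambda(t\mid z)=\lambda_0(t)e^{g_0(z)},\qquad g_0(z)=x'\beta_0+\phi_{01}(w_1)+\cdots+\phi_{0J}(w_J).\tag{1.1}$$

The vector $\beta_0$ is of interest, and $\lambda_0,\phi_{01},\dots,\phi_{0J}$ are unknown functions. One can fit (1.1) by running an ordinary Cox regression on $x$ and a spline basis in each $w_j$. The main theorem of Huang (1999), his Theorem 3.3, says that the resulting estimator of $\beta_0$ is asymptotically linear with the efficient influence function. His proof has eleven lemmas. It uses bracketing entropy, a maximal inequality, a general rate theorem, stochastic equicontinuity of the scores and a general theorem on semiparametric estimators.

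Related theorems have since been proved for neural networks [Zhong, Mueller and Wang (2022)] and under shape restrictions [Lang, Liu and Qin (2024)], again with entropy bounds. Concavity gives short proofs in fixed dimension [Andersen and Gill (1982), Hjort and Pollard (1993)]. It also gives rates for splines [Stone (1986), Huang, Kooperberg, Stone and Truong (2000)], and the second of these papers is the closest precedent for our Section 5.1. Lee, Stoltenberg and Mykland (2025) prove efficiency without empirical processes when the sieve contains laws contiguous to the true one. That calls for an approximation error of order $n^{-1/2}$, whereas Huang's theorem permits one nearly as large as $n^{-1/4}$.

Our proof comes from two observations. First, the Hessian of the log partial likelihood is an integral against a random measure, and this measure differs from the empirical measure of the failures by a score. Hence the variance bound for the score also controls the Hessian (Lemma 5.1). Second, the error in linearizing the score is at most a constant times the error in linearizing the log partial likelihood, for every sample and every parameter value (Lemma 5.2). At the estimator, the maximizing property bounds the latter error. So for regular knots the only random objects to be estimated are linear and bilinear forms evaluated at the true parameter.

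The other ingredients are borrowed. The least favorable direction is that of Sasieni (1992) and Huang (1999), and we follow Huang in approximating it by a spline. The norm comparison for additive functions goes back to Stone (1985). Second-moment bounds in an orthonormal basis are familiar from series regression [Newey (1997)]. Bregman divergences and comparisons of Cox Hessians appear in Huang, Sun, Ying, Yu and Zhang (2013), who build on Hjort and Pollard (1993).

Section 2 defines the estimator and Section 3 states the results. Section 4 treats the least favorable direction, and Section 5 proves the limit theorems. Section 6 comments on their scope. The Appendix is needed only for irregular knots.

## 2. Definition of the estimator

Let $T^u$ and $T^c$ denote the failure and censoring times, let $T=\min(T^u,T^c)$, and let $Z=(X,W)$, with $W$ rescaled to lie in $[0,1]^J$. As in Section 5 of Huang (1999), only failures up to a fixed time $\tau$ are counted. We build this into the indicator by setting $\Delta=1[T^u\le T^c,\ T^u\le\tau]$. The data are $n$ independent copies $(T_i,\Delta_i,Z_i)$. Put $Y_i(t)=1[T_i\ge t]$.

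Fix $0<v<1/2$. Divide $[0,1]$ by nonrandom knots into $O(n^v)$ cells, each of length $O(n^{-v})$. Let $\mathscr S_n$ be the splines of order $l$ on this partition: they are polynomials of degree less than $l$ on each cell and, if $l\ge2$, have $l-2$ continuous derivatives. Let $\mathscr G_n$ consist of the functions $x'b+\sum_js_j(w_j)$ with $b\in R^d$ and $s_j\in\mathscr S_n$. The estimator $\hat g_n=x'\hat\beta_n+\sum_j\hat\phi_{jn}(w_j)$ maximizes over $\mathscr G_n$ the concave function

$$\ell_n(g)=\frac1n\sum_{i=1}^n\Delta_i\Big\{g(Z_i)-\log\sum_{k=1}^nY_k(T_i)e^{g(Z_k)}\Big\}.$$

If the supremum is not attained, $\hat g_n$ may be any element whose value is within $n^{-2}$ of it. Adding a constant to $g$ does not change $\ell_n(g)$.

We call the knots *regular* if

$$\|s\|_\infty\le Cn^{v/2}\|s\|_{L_2[0,1]},\qquad s\in\mathscr S_n.\tag{2.1}$$

This holds when all cells have comparable lengths, because all norms on the polynomials of degree less than $l$ are equivalent. Huang (1999) uses (2.1) from his Lemma 5.1 onward. It does not follow from the upper bound on cell lengths that he states, so we prove the main theorem without it as well.

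We need one approximation result [de Boor (2001), Chapter XII]. If $f$ has $k<l$ continuous derivatives and $\delta$ is the largest cell length, then

$$\inf_{s\in\mathscr S_n}\|f-s\|_\infty\le C_l\,\delta^k\sup_{|y-y'|\le\delta}|f^{(k)}(y)-f^{(k)}(y')|.\tag{2.2}$$

## 3. Main results

We keep Huang's numbering of the conditions.

**(B1)** Each $\phi_{0j}$ has a $k$th derivative that is Hölder continuous of order $\alpha\in(0,1]$, and $p=k+\alpha>1/2$. The spline order satisfies $l\ge p$.

**(B2)** Given $Z$, the times $T^u$ and $T^c$ are independent.

**(B3)** $X$ is bounded, and $\Lambda_0(\tau)=\int_0^\tau\lambda_0<\infty$.

**(B4)** $P(T^c>\tau\mid Z)$ is bounded away from zero.

**(B5)** The subdensity of $(T,W)$ on $\{\Delta=1\}$ is bounded away from zero and infinity on $[0,\tau]\times[0,1]^J$.

**(B6)** On $\{\Delta=1\}$, $(T,X,W)$ has a subdensity $\varrho$ with respect to $dt\,\mu(dx)\,dw$. For some integer $q\ge1$, each $\partial^q\varrho/\partial w_j^q$ exists and is bounded.

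Here $\mu$ is a finite measure: for example, Lebesgue measure on the range of a continuous $X$, counting measure on the levels of a categorical $X$, or a product of these. This is how we read the density in Huang's (B6). The requirement $l\ge p$ is tacit in his paper, where it underlies the approximation rate $n^{-vp}$. We have dropped his centering conditions, his (B4)(i) and smoothness in $t$, none of which we need.

Define, on $[0,\tau]$,

$$N_i(t)=\Delta_i1[T_i\le t],\qquad dA_i(t)=Y_i(t)e^{g_0(Z_i)}d\Lambda_0(t),\qquad M_i=N_i-A_i .$$

We omit $i$ for a generic observation, and time integrals run over $[0,\tau]$. The Euclidean norm of a vector or matrix is $|\cdot|$. Positive constants $c,C$ may change from line to line but do not depend on $n$. Let

$$r_n=n^{-vp}+n^{-(1-v)/2}.$$

**THEOREM 3.1.** *Under* (B1)–(B5), *there are square integrable $R^d$-valued functions $a^*(t)$ and $h^*(w)=\sum_jh_j^*(w_j)$ that minimize $E\Delta|X-a(T)-\sum_jh_j(W_j)|^2$. The efficient score for $\beta_0$ is*

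$$l^*_\beta(T,\Delta,Z)=\int\{X-a^*(t)-h^*(W)\}\,dM(t).$$

*It has mean zero and covariance matrix $I=E\Delta\{X-a^*(T)-h^*(W)\}^{\otimes2}$. If* (B6) *also holds, each $h_j^*$ can be chosen to have a Lipschitz derivative of order $q-1$.*

**THEOREM 3.2.** *Assume* (B1)–(B5), *$0<v<1/2$, regular knots and nonsingular $I$. Then $\ell_n$ attains its maximum over $\mathscr G_n$ with probability tending to one, and*

$$|\hat\beta_n-\beta_0|+\sum_j\inf_{a\in R}\|\hat\phi_{jn}-\phi_{0j}-a\|_{L_2[0,1]}=O_p(r_n).$$

The next result is Huang's main theorem. It does not assume regular knots.

**THEOREM 3.3.** *Assume* (B1)–(B6) *and nonsingular $I$. If $1/(4p)<v<1/2$ and $v(p+q)>1/2$, then*

$$\sqrt n(\hat\beta_n-\beta_0)=I^{-1}n^{-1/2}\sum_{i=1}^nl^*_\beta(T_i,\Delta_i,Z_i)+o_p(1)\to_dN(0,I^{-1}).$$

Let $\hat I_n$ be the observed information for $\beta$, that is, the Schur complement of the spline block in $-\ddot\ell_n(\hat g_n)$, with constants removed from the spline basis. Huang (1999, Section 2) proposed $\hat I_n^{-1}$ as a variance estimator and left its consistency unproved.

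**COROLLARY 3.1.** *Under the conditions of Theorem* 3.3, *if the knots are regular then $\hat I_n\to_pI$.*

## 4. Information bound calculation

By (B2), the $M_i$ are orthogonal martingales with predictable variations $A_i$ in the observed filtration, which contains all the $Z_i$ at time zero. Thus, for predictable $G_i$, the sum $\sum_i\int G_i\,dM_i$ has mean zero and

$$E\Big|\sum_i\int G_i\,dM_i\Big|^2=E\sum_i\int|G_i|^2dA_i,\tag{4.1}$$

provided the right side is finite [Andersen, Borgan, Gill and Keiding (1993), Chapters II and III]. Since $g_0$ is bounded, (B2)–(B4) give

$$P(T\ge\tau\mid Z)\ge c.\tag{4.2}$$

Define a measure $Q$ on the pairs $(t,z)$ by

$$QF=E\Delta F(T,Z)=E\int F(t,Z)\,dA(t).$$

For functions $f,h$ of $z$, possibly vector-valued, put

$$f^\circ(t,z)=f(z)-\frac{E[Y(t)e^{g_0(Z)}f(Z)]}{E[Y(t)e^{g_0(Z)}]},\qquad \langle h,f\rangle=Q[h^\circ (f^\circ)'],\qquad\|f\|^2=Q|f^\circ|^2 .$$

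The subtracted term is the conditional mean of $f$ given $t$ under $Q$. In particular, $\|f\|^2\le Q|f|^2$.

**PROOF OF THEOREM 3.1.** If $\int_0^1f_j=0$ for each $j$, then $a(t),f_1(w_1),\dots,f_J(w_J)$ are orthogonal under Lebesgue measure. So (B5) gives

$$Q\Big(a+\sum_jf_j\Big)^2\asymp\int a^2+\sum_j\int f_j^2.\tag{4.3}$$

These sums therefore form a closed subspace of $L_2(Q)$. Take $a^*+h^*$ to be the coordinatewise projection of $x$ on it. Perturbing the log hazard in a direction $F(t,z)$ produces the score $\int F\,dM$, and by (4.1) this map is an isometry on $L_2(Q)$. Hence $l_\beta^*$ is the residual of $\int X\,dM$ after projection on the nuisance scores, and its moments are as stated.

Now assume (B6) and fix $j$. Let $y$ collect all coordinates of $(t,x,w)$ except $w_j$, and let $\nu$ be the finite dominating measure for $y$. The function $R(y)=x-a^*(t)-\sum_{i\ne j}h_i^*(w_i)$ is integrable under both $\nu$ and $Q$. Since $R-h_j^*$ is orthogonal to all functions of $w_j$,

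$$h_j^*(s)=\frac{\int R(y)\varrho(y,s)\,d\nu(y)}{\int\varrho(y,s)\,d\nu(y)}\qquad\text{for almost every }s.$$

Taylor's formula gives

$$\varrho(y,s)=\sum_{i<q}\varrho_i(y)s^i+\int_0^s\frac{(s-\xi)^{q-1}}{(q-1)!}\,\partial_\xi^q\varrho(y,\xi)\,d\xi .$$

The last term is bounded, and $R\varrho(\cdot,s)$ is $\nu$-integrable for almost every $s$. Using $q$ distinct such values of $s$, we see that every $R\varrho_i$ is $\nu$-integrable. By Fubini's theorem, the numerator is a polynomial plus the $q$-fold integral of a bounded function. The same holds for the denominator, which is bounded away from zero by (B5). The ratio thus has a Lipschitz derivative of order $q-1$. □

Put $u=x-h^*(w)$. Then $u^\circ=x-a^*-h^*$, and this function is $Q$-orthogonal to all functions of $t$ and of each $w_j$. Consequently,

$$\langle u,f\rangle=Ib\qquad\text{for } f=x'b+\sum_jf_j(w_j).\tag{4.4}$$

If $I$ is nonsingular, the Cauchy–Schwarz inequality gives $|b|\le C\|f\|$, and hence $\|\sum_jf_j\|\le C\|f\|$. By (4.3),

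$$|b|+\sum_j\Big\|f_j-\int_0^1f_j\Big\|_{L_2[0,1]}\le C\|f\|.\tag{4.5}$$

## 5. Rate of convergence and asymptotic normality

For a function $F(t,z)$, define its average over the risk set by

$$\pi_tF=\frac{\sum_iY_i(t)e^{g_0(Z_i)}F(t,Z_i)}{\sum_iY_i(t)e^{g_0(Z_i)}},$$

with $0/0=0$, and write $\pi F$ for the function $t\mapsto\pi_tF$. Set

$$Q_nF=\frac1n\sum_i\Delta_i\,\pi_{T_i}F,\qquad U(F)=\frac1n\sum_i\Delta_iF(T_i,Z_i)-Q_nF,\tag{5.1}$$

$$H(h,f)=Q_n[(h-\pi h)(f-\pi f)'].$$

Thus $Q_n$ is a random measure of mass at most one, and $U$ and $-H$ are the first two derivatives of $\ell_n$ at $g_0$. Neither $U$ nor $H$ changes when a function of $t$ is added to an argument.

**LEMMA 5.1.** *Assume* (B1)–(B4). *Let $F(t,z)$, $f(z)$ and $h(z)$ be bounded nonrandom functions with values in Euclidean spaces. Then, with $C$ independent of the functions and of the dimensions,*

$$E|U(F)|^2\le n^{-1}Q|F|^2,\tag{5.2}$$

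$$E|H(h,f)-\langle h,f\rangle|\le Cn^{-1/2}\|h\|_\infty\|f\|,\tag{5.3}$$

$$E\Big|U(f)-\frac1n\sum_i\int f^\circ(t,Z_i)\,dM_i(t)\Big|^2\le Cn^{-2}\|f\|^2.\tag{5.4}$$

**PROOF.** Since $\sum_i\{F(t,Z_i)-\pi_tF\}\,dA_i(t)=0$, we have

$$U(F)=\frac1n\sum_i\int\{F(t,Z_i)-\pi_tF\}\,dM_i(t).$$

Centering at the weighted mean can only reduce a weighted sum of squares, so (4.1) gives (5.2). By (5.1), $Q_nF$ differs by $U(F)$ from an average of independent variables with mean $QF$. Hence

$$E|Q_nF-QF|^2\le4n^{-1}Q|F|^2.\tag{5.5}$$

Next fix $t$ and condition on the risk set, of size $k\ge1$ say. The variables $e^{g_0(Z_i)}f^\circ(t,Z_i)$ of its members are independent and identically distributed with mean zero, and $\sum_iY_i(t)e^{g_0(Z_i)}\ge ck$. Therefore

$$
\begin{aligned}
EQ_n|\pi f^\circ|^2&=\int E\,\frac{|\sum_iY_i(t)e^{g_0(Z_i)}f^\circ(t,Z_i)|^2}{n\sum_iY_i(t)e^{g_0(Z_i)}}\,d\Lambda_0(t)\\
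&\le\frac Cn\int E\big[e^{g_0(Z)}|f^\circ(t,Z)|^2\,\big|\,T\ge t\big]\,d\Lambda_0(t)\le\frac Cn\|f\|^2,
\end{aligned}\tag{5.6}
$$

where the last step uses (4.2). Now

$$H(h,f)-\langle h,f\rangle=(Q_n-Q)[h^\circ(f^\circ)']-Q_n[(\pi h^\circ)(\pi f^\circ)'] ,$$

and $|h^\circ|\le2\|h\|_\infty$. So (5.5) and (5.6) give (5.3). Finally, the difference in (5.4) equals $-n^{-1}\sum_i\int\pi_tf^\circ\,dM_i(t)$. Its second moment is $n^{-1}EQ_n|\pi f^\circ|^2$, and (5.6) applies again. □

For a bounded real function $f(z)$, define

$$\tilde f(t,z)=f(z)-\log\pi_te^f,\qquad D(f)=Q_n(e^{\tilde f}-1-\tilde f).$$

Only values of $t$ with a nonempty risk set matter. Let $\dot\ell_n(g)[h]$ be the derivative of $\ell_n$ at $g$ in the direction $h$, taken coordinatewise if $h$ is a vector.

**LEMMA 5.2.** *For every sample and all bounded $f$ and $h$,*

$$\ell_n(g_0+f)-\ell_n(g_0)=U(f)-D(f),\tag{5.7}$$

$$\big|\dot\ell_n(g_0+f)[h]-U(h)+H(h,f)\big|\le2\|h\|_\infty D(f).\tag{5.8}$$

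*If $\|f\|_\infty\le1/2$, then $H(f,f)/3\le D(f)\le4\|f\|_\infty^2$.*

**PROOF.** The left side of (5.7) is $n^{-1}\sum_i\Delta_i\tilde f(T_i,Z_i)=U(f)+Q_n\tilde f$. Also $Q_n\tilde f=-D(f)$, because $\pi_te^{\tilde f}=1$. Differentiation gives

$$\dot\ell_n(g_0+f)[h]=U(h)-Q_n[(h-\pi h)e^{\tilde f}].\tag{5.9}$$

Write $e^{\tilde f}=(1+\tilde f)+(e^{\tilde f}-1-\tilde f)$. The first part contributes $H(h,f)$ to the integral. The second part is nonnegative, so its contribution has norm at most $2\|h\|_\infty D(f)$.

For the last assertion, note that $|\tilde f|\le2\|f\|_\infty$ and $Q_n\tilde f^2\ge H(f,f)$, and that $y^2/3\le e^y-1-y\le y^2$ on $[-1,1]$. □

### 5.1. Rate of convergence

By (2.2), there is a nonrandom $g_n\in\mathscr G_n$ with linear part $x'\beta_0$ such that $d_n=g_n-g_0$ satisfies $\|d_n\|_\infty\le Cn^{-vp}$. For large $n$, both $H(d_n,d_n)$ and $D(d_n)$ are then at most $Cr_n^2$.

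**PROOF OF THEOREM 3.2.** Consider the members of $\mathscr G_n$ whose spline components integrate to zero. By (4.5), $\|\cdot\|$ is a norm on this subspace. Let the vector $e$ list an orthonormal basis. Then $\|e\|^2=O(n^v)$. By (2.1) and (4.5), $\|\theta'e\|_\infty\le Cn^{v/2}|\theta|$ for all $\theta$, so $\|e\|_\infty\le Cn^{v/2}$. Applying (5.2) to $e^\circ$ and (5.3) to $h=f=e$ gives

$$|U(e)|=O_p(r_n),\qquad|H(e,e)-\mathrm{Id}|=O_p(n^{v-1/2})=o_p(1).\tag{5.10}$$

Fix a large $B$. For large $n$, the event on which $|U(e)|\le Br_n/24$ and $|H(e,e)-\mathrm{Id}|\le1/2$ has probability as close to one as we wish. Work on this event, and let $f=d_n+\theta'e$ with $|\theta|=Br_n$. Since $p>1/2$ and $v<1/2$, we have $\|f\|_\infty=O(n^{v/2}r_n)\to0$. Also

$$H(f,f)\ge\tfrac12\theta'H(e,e)\theta-H(d_n,d_n)\ge\tfrac14|\theta|^2-Cr_n^2.$$

By Lemma 5.2,

$$\ell_n(g_n+\theta'e)-\ell_n(g_n)=\theta'U(e)-D(f)+D(d_n)\le(C-B^2/24)\,r_n^2,$$

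with $C$ independent of $B$. This is negative when $B$ is large. By concavity, the maximum over $\theta$ is attained, and every maximizer $\hat\theta$ satisfies $|\hat\theta|<Br_n$.

Up to an additive constant, $\hat g_n-g_0$ equals $\hat f=d_n+\hat\theta'e$. Using $\ell_n(\hat g_n)\ge\ell_n(g_n)$ and (5.7), we obtain

$$\|\hat f\|=O_p(r_n),\qquad\|\hat f\|_\infty=o_p(1),\qquad D(\hat f)\le\hat\theta'U(e)+D(d_n)=O_p(r_n^2).\tag{5.11}$$

The theorem follows from the first bound and (4.5). □

### 5.2. Asymptotic normality and efficiency

Assume the conditions of Theorem 3.3, and let $\bar q=\min(q,l)$. By Theorem 3.1 and (2.2), there is a nonrandom additive spline $h_n$ such that $u_n=x-h_n(w)$ satisfies

$$\|u_n-u\|_\infty\le Cn^{-v\bar q}.\tag{5.12}$$

The coordinates of $u_n$ lie in $\mathscr G_n$ and are uniformly bounded.

Let $\mathscr V_n$ be the span of $g_0$, the coordinates of $x$, and the functions of a single $w_j$ that are polynomials of degree less than $l$ on each cell. This space contains $\mathscr G_n$ and has dimension $O(n^v)$. Put $\eta_n=r_n^2\log^2n$. The discontinuous functions and the logarithm are needed only for irregular knots.

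**LEMMA 5.3.** *There is a random $\bar f=x'(\hat\beta_n-\beta_0)+\sum_j\bar f_j(w_j)$ in $\mathscr V_n$ such that*

$$\|\bar f\|^2=O_p(\eta_n),\qquad U(u_n)=H(u_n,\bar f)+O_p(\eta_n).$$

**PROOF.** For regular knots, take $\bar f=\hat f$. At a maximizer, $\dot\ell_n(\hat g_n)[u_n]=0$, so (5.8) and (5.11) give both claims. Irregular knots are treated in the Appendix. □

**PROOF OF THEOREM 3.3.** By (4.5), $\|\cdot\|$ is a norm on $\mathscr V_n$ modulo constants. Let $\bar e$ list an orthonormal basis. By (5.3),

$$|H(u_n,\bar f)-\langle u_n,\bar f\rangle|\le|H(u_n,\bar e)-\langle u_n,\bar e\rangle|\,\|\bar f\|=O_p(n^{(v-1)/2}\eta_n^{1/2})=O_p(\eta_n).$$

By (4.4), $\langle u,\bar f\rangle=I(\hat\beta_n-\beta_0)$. Together with Lemma 5.3 and (5.12), this gives

$$U(u_n)=I(\hat\beta_n-\beta_0)+O_p\big(\eta_n+n^{-v\bar q}\eta_n^{1/2}\big).$$

Up to logarithmic factors, the remainder is of the order of a sum of powers $n^{-s}$ with

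$$s=2vp,\qquad 1-v,\qquad v(p+\bar q),\qquad \tfrac12+v(\bar q-\tfrac12).$$

Each exponent exceeds $1/2$. For the third, either $\bar q=q$, or $\bar q=l\ge p$ and $v(p+\bar q)\ge2vp$. So the remainder is $o_p(n^{-1/2})$.

Finally, (5.2) and (5.12) give $U(u_n)=U(u)+o_p(n^{-1/2})$, and (5.4) gives

$$U(u)=\frac1n\sum_il_\beta^*(T_i,\Delta_i,Z_i)+O_p(n^{-1}).$$

This proves the expansion. The limit law follows from the central limit theorem for independent, identically distributed vectors. □

**PROOF OF COROLLARY 3.1.** The form $\hat H=-\ddot\ell_n(\hat g_n)$ is obtained from $H$ by multiplying the risk set weights by factors between $e^{-2\|\hat f\|_\infty}$ and $e^{2\|\hat f\|_\infty}$. A variance is a minimum of weighted mean squares. So (5.10) and (5.11) give $\hat H(f,f)=\{1+o_p(1)\}\|f\|^2$, uniformly in $f\in\mathscr G_n$.

Now $b'\hat I_nb$ is the minimum of $\hat H(f,f)$ over the $f\in\mathscr G_n$ with linear part $x'b$. The corresponding minimum of $\|f\|^2$ lies between $b'Ib$ and $\|b'u_n\|^2$, and the latter tends to $b'Ib$. □

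## 6. Concluding remarks

For regular knots, the proof uses only three properties of the splines: their dimension, the approximation bound (2.2) and the inequality (2.1). The restrictions on $v$ can be read off from the last step. The conditions $v>1/(4p)$ and $v<1/2$ make $D(\hat f)$ negligible at the scale $n^{-1/2}$. The condition $v(p+q)>1/2$ does the same for the product of the two approximation errors.

Theorem 3.2 and Corollary 3.1 are proved only for regular knots and nonsingular information. Like Huang (1999), we do not treat data-dependent knots or time-dependent covariates.

## APPENDIX

**Irregular knots.** We prove Lemma 5.3 without (2.1). The estimator may now be very large on short cells, so we bound a Hellinger distance and then discard those cells. Averaging a likelihood ratio with 1 for this purpose is a standard device; see van de Geer (1993, 1995). Baraud and Chen (2024) obtain Hellinger bounds in regression from combinatorial dimension.

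Write $\eta=\eta_n$ and $m=\dim\mathscr V_n$, so that $m\log n=o(n\eta)$. Let $P$ and $P_n$ be the law and the empirical measure of the data, and let $\chi(y)=\min(y^2,1)$. We use two classical facts.

(i) For any $N$ affine functions on $R^m$, the subset of them that is positive at a point takes at most $(N+1)^m$ values as the point varies [Dudley (1999), Sections 4.1 and 4.2].

(ii) Suppose a class of sets picks out at most $S$ subsets from any $2n$ points. Then, with probability at least $1-2\delta$, every member $B$ satisfies

$$|P_nB-PB|\le2\{\max(P_nB,PB)\log(4S/\delta)/n\}^{1/2}.$$

This is the Vapnik–Chervonenkis inequality for relative deviations [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1].

Apply (ii), with $\delta=1/n$, to the sets $\{|f|>s\}$ and $\{|f|>s,\ T\ge\tau\}$ for $f\in\mathscr V_n$ and $s\ge0$. By (i), $S\le n^{Cm}$. Also $\chi(f)=\int_0^11[|f|>\sqrt s]\,ds$. Hence, with probability tending to one,

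$$PF\le2P_nF+\eta\quad\text{and}\quad P_nF\le2PF+\eta\tag{A.1}$$

for $F=1[f\ne0]$, $\chi(f)$ and $Y(\tau)\chi(f)$, simultaneously for all $f\in\mathscr V_n$.

**LEMMA A.1.** *With probability tending to one, every $f\in\mathscr V_n$ satisfies*

$$Q_n(e^{\tilde f/2}-1)^2\le\ell_n(g_0)-\ell_n(g_0+f)+\eta .$$

**PROOF.** Condition on $Z_1,\dots,Z_n$. Put

$$\kappa=\frac{1+e^{\tilde f/2}}2,\qquad L(f)=\prod_{i:\Delta_i=1}\frac{\kappa(T_i,Z_i)}{\pi_{T_i}\kappa}.$$

There are almost surely no tied failures, and $\sum_i\{\kappa(t,Z_i)/\pi_t\kappa-1\}\,dA_i(t)=0$. So the product over the failures up to time $t$ is a bounded martingale, and $L(f)$ has mean one. Since $\kappa\ge e^{\tilde f/4}$ and $\pi_t\kappa=1-\frac14\pi_t(e^{\tilde f/2}-1)^2$,

$$\frac4n\log L(f)\ge\ell_n(g_0+f)-\ell_n(g_0)+Q_n(e^{\tilde f/2}-1)^2.$$

By Markov's inequality, it suffices to show that $E\sup_fL(f)\le n^{Cm}$.

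Classify $f$ by which of the inequalities $f(Z_k)-f(Z_i)>s/n$ hold, for $i,k\le n$ and integers $|s|\le n^2$. By (i), there are at most $n^{Cm}$ classes. For $i$ at risk at time $t$, the number $e^{-\tilde f(t,Z_i)}$ is an average of $e^{f(Z_k)-f(Z_i)}$ over the $k$ at risk, with weights at least $c/n$. Compare two members of one class.

- If some exponent exceeds $n$, it does so for both members, and both values of $e^{\tilde f}$ are $O(ne^{-n})$.
- Otherwise, corresponding exponents either differ by at most $1/n$ or are both at most $-n$. The term $k=i$ makes each average at least $c/n$, so the ratio of the averages is $1+O(1/n)$.

In either case the two values of $\kappa(t,Z_i)$ have ratio $1+O(1/n)$, uniformly in $t$ and $i$. Thus $L$ varies by a bounded factor within a class. Summing over one representative of each class gives the required bound. □

**LEMMA A.2.** *There are constants $\epsilon_0>0$ and $C$ with the following property. If $\psi=x'b+\phi(w)\in\mathscr G_n$ and $P\chi(\psi)\le\epsilon\le\epsilon_0$, then some $\bar\psi=x'b+\bar\phi(w)\in\mathscr V_n$ satisfies*

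$$\|\bar\psi\|_\infty\le C,\qquad P(\bar\psi\ne\psi)+P\bar\psi^2\le C\epsilon .$$

**PROOF.** By (4.2), $P(\Delta=1\mid Z)\ge c\Lambda_0(\tau)$, which is positive by (B5). Hence (B5) implies that the density of $W$ is bounded away from zero and infinity.

Suppose first that $|b|\le1$, and put $B=1+\sup|X|$. The set $\{|\phi|>B\}$ has Lebesgue measure at most $C\epsilon$. By Fubini's theorem and Markov's inequality, there is a point $w^0$ outside this set such that each of the $J$ axis-parallel lines through $w^0$ meets the set in length at most $C\epsilon$. Write $\phi(w)=\phi(w^0)+\sum_js_j(w_j)$ with $s_j(w_j^0)=0$. Then $|s_j|\le2B$ outside a set of length $C\epsilon$.

A polynomial $s$ of degree less than $l$ on a cell of length $\delta$ satisfies $\sup|s'|\le C\sup|s|/\delta$. So $|s|\ge\frac12\sup|s|$ on a fixed fraction of the cell. It follows that the cells on which $\sup|s_j|>4B$ have total length at most $C\epsilon$. Replace $s_j$ by zero on these cells, for each $j$, to obtain $\bar\psi$. Then $\|\bar\psi\|_\infty\le C$ and $P(\bar\psi\ne\psi)\le C\epsilon$. Consequently $P\bar\psi^2\le CP\chi(\bar\psi)\le C\epsilon$.

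By (4.5), this also gives $|b|\le C\sqrt\epsilon$. If $|b|>1$, the same argument applied to $\psi/|b|$ gives $1\le C\sqrt\epsilon$, which is false for small $\epsilon_0$. □

**PROOF OF LEMMA 5.3 FOR ARBITRARY KNOTS.** The bounds below hold on an event of probability tending to one. On it, we may assume that there are at least $cn$ failures and at least $cn$ subjects with $T_i\ge\tau$. The weight of subject $i$ in $\pi_t$ then lies between $cY_i(\tau)/n$ and $C/n$ for all $t\le\tau$.

Let $f=\hat g_n-g_0$. By (5.7),

$$\ell_n(g_0)-\ell_n(\hat g_n)\le D(d_n)-U(d_n)+n^{-2},$$

and the right side is $O_p(r_n^2)=o_p(\eta)$ by (5.2). So Lemma A.1 gives

$$Q_n(e^{\tilde f/2}-1)^2\le2\eta.\tag{A.2}$$

Some failure time $t_0$ therefore has $\pi_{t_0}(e^{\tilde f/2}-1)^2\le C\eta$. Subtract a constant from $f$ so that $f=\tilde f(t_0,\cdot)$; this does not change $\tilde f$. Since $\chi(y)\le C(e^{y/2}-1)^2$, we get $P_n[Y(\tau)\chi(f)]\le C\eta$. By (A.1) and (4.2), $P\chi(f)\le C\eta$.

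The function $\psi=f-d_n$ lies in $\mathscr G_n$, and $\chi(\psi)\le2\chi(f)+2d_n^2$. Apply Lemma A.2 and put $\bar f=\bar\psi+d_n$. This function is bounded by a constant, has linear part $x'(\hat\beta_n-\beta_0)$, and satisfies $P(\bar f\ne f)+P\bar f^2\le C\eta$. In particular, $\|\bar f\|^2\le C\eta$. By (A.1) and the upper bound on the weights,

$$Q_n(\bar f\ne f)+Q_n\bar f^2\le C\eta.\tag{A.3}$$

Let $\gamma(t)=\log\pi_te^f$ and $a(t)=\{1-\gamma(t)\}1[|\gamma(t)|\le1]$. We claim that, pointwise,

$$|e^{\tilde f}-\bar f-a|\le C\{(e^{\tilde f/2}-1)^2+\bar f^2+1[\bar f\ne f]\}.\tag{A.4}$$

Where $\bar f=f$ and $|\gamma|\le1$, the function $\tilde f$ is bounded by a constant and the left side is $e^{\tilde f}-1-\tilde f$, so (A.4) holds. Elsewhere, either $\bar f\ne f$, or $|\bar f|>1/2$, or $|\tilde f|>1/2$. The expression in braces is then bounded away from zero, while the left side is at most $2(e^{\tilde f/2}-1)^2+C$. This proves the claim.

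Since $Q_n[(u_n-\pi u_n)(\bar f+a)]=H(u_n,\bar f)$, formula (5.9) and (A.2)–(A.4) yield

$$|\dot\ell_n(\hat g_n)[u_n]-U(u_n)+H(u_n,\bar f)|\le C\eta .$$

The derivative vanishes if $\hat g_n$ is an exact maximizer. Otherwise, let $h$ be a coordinate of $u_n$. The second derivative of $s\mapsto\ell_n(\hat g_n+sh)$ is bounded in absolute value by $\|h\|_\infty^2$, and the steps $s=\pm1/n$ raise $\ell_n$ by at most $n^{-2}$. Hence $\dot\ell_n(\hat g_n)[h]=O(1/n)=O(\eta)$. □
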